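# Sparse Deep Learning for Time Series with Long Windows: Sharp Posterior Contraction Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) are used for time series because they can read a long history with few parameters. The existing posterior consistency theorem for sparse RNNs, however, fixes the length of that history, assumes stationarity and exponential mixing, and gives a rate that deteriorates linearly with depth. This paper treats growing windows and needs neither stationarity nor mixing. Suppose the true network is stable and has $r$ connections, the depth is $H$, and the window has length $M$. We show that the ordinary posterior under a mixture Gaussian prior contracts in squared empirical distance at the rate
$$\min\{r(M+H)\log n/n,\ \sqrt{r\log n/n}\}.$$
For one hidden layer and $r$ growing as a power of $n$, we prove a matching lower bound for every $M\le n$. It holds with posterior probability tending to one, for a correctly specified first-order autoregression. Rounding the prior to a polynomially fine grid removes the loss and gives the rate $r\log n/n$, free of both window length and depth. For mixing data we also obtain bounds in integrated Hellinger distance.

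## 1 Introduction

Sparse Bayesian neural networks combine flexible function approximation with the tools of statistical modeling. Their theory starts from posterior consistency, on which later results about structure selection and uncertainty quantification are built. Most of this theory concerns independent observations.

Zhang, Sun and Liang [1] extended it to time series. For an RNN with a mixture Gaussian prior, their main theorem gives the squared Hellinger rate
$$\varpi_n^2+\frac{r_nH_n\log n+r_n\log\bar L+s_n\log p_n}{n}.\tag{1}$$
Here $\varpi_n$ is the approximation error, $r_n$ the connectivity, $H_n$ the depth and $\bar L$ the width, and $s_n$ of the $p_n$ inputs are relevant. The series is assumed stationary and exponentially mixing, and the window length $M$ is treated as a constant. If $M$ grows, their prior charges at least order $MH_n\log n$ for each connection. It has therefore been unclear whether a Bayesian RNN can use a long history without paying for every lag.

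The purpose of this paper is to answer that question. We prove three results, all for the ordinary, untempered posterior.

- The cost of the window saturates. For a stable true network in a model of polynomial size, consistency holds when $r_n\log n=o(n)$ and $\varpi_n\to0$, for all window lengths and depths up to $n$ (Theorem 3.7(i) and (ii)).
- The resulting rate is exact. A lower bound for one hidden layer matches it up to constants, simultaneously in the window length and the prior inclusion probability (Theorem 3.11 and Corollary 3.12).
- The cost disappears when the same prior is rounded to $O(\log n)$ binary digits. For stable networks this also removes the factor $H_n$ from (1) (Theorem 3.7(iii)).

Most of the work lies in the lower bound. An RNN can use the remote digits of its own weights as a source of randomness. A mixture of small, inaccurate networks can then imitate a larger, accurate one, and the sparsity prior prefers the small networks.

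## 2 Related Works

**Sparse deep learning.** The closest result is [1], which builds on the theory of [2] for independent data. Contraction rates for feedforward networks under other priors appear in [3, 4, 5]. For dependent data, rates are known for penalized feedforward estimators [6], Gibbs posteriors [7], and frequentist RNN estimators [8, 9, 10]. Ziemann and Tu [11] treat the martingale noise separately from the comparison of empirical and population distances, and we use the same division. To our knowledge, none of these works determines how the contraction rate of an RNN posterior depends on the window.

**Posterior contraction.** Tempered posteriors contract under a prior mass condition alone [12, 13], a principle applied to networks in [14, 15]. That argument gives no bound for the ordinary posterior. Our saturation bound uses instead the residual sum of squares, as in chi-square signal detection [16]. Our other upper bounds follow the sieve method of [17, 18]. Priors on finite nets already appear in [17], and the entropy of quantized networks is studied in [19].

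**Lower bounds.** The idea that a mixture of wrong models can imitate the truth comes from the inconsistency example of Barron, Schervish and Wasserman [20], whose prior is built for that purpose. We produce the effect inside the mixture Gaussian prior of a sparse RNN. The construction combines digit extraction, used in [21] to bound the VC dimension of RNNs, with universal hashing [22] and a soft-covering argument in the spirit of [23].

## 3 Sparse Deep Learning with Long Windows: Theory

Throughout, $C_1\ge1$ and $\tau>0$ are fixed. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on them. The law $P^*$ of the data may change with $n$, and "with high probability" means with $P^*$-probability tending to one.

The data $D_n$ consist of responses $y_1,\dots,y_n$ and inputs $x_{2-M_n},\dots,x_n\in\mathbb R^{p_n}$. An input $x_t$ may contain lagged responses and exogenous variables $u_t$. The noise variance is known and normalized to one.

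**Assumption 3.1.** There is a filtration $(\mathcal F_t)$ such that
$$y_t=\mu_t^*+\eta_t,\qquad t=1,\dots,n,$$
where $\mu^*_t$ and $(x_s)_{s\le t}$ are $\mathcal F_{t-1}$-measurable, and $\eta_t\sim N(0,1)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. The event $\Omega_n=\{\max_s\|x_s\|_\infty\le n\}$ has probability tending to one.

**Remark 3.2.** The series need not be stationary, mixing, or of finite autoregressive order.

### 3.1 Posterior Consistency

Let $1\le M_n\le n$ and $2\le H_n\le n$, and put $T_n=M_n+H_n$. To predict $y_t$, the RNN reads $z^0_m=x_{t-M_n+m}$ for $m=1,\dots,M_n$. Starting from $z^h_0=0$, it computes
$$z^h_m=\psi^h(\mathbf w^hz^{h-1}_m+\mathbf v^hz^h_{m-1}+\mathbf b^h)\quad(1\le h<H_n),\qquad \mu_t(\beta)=\mathbf w^{H_n}z^{H_n-1}_{M_n}+\mathbf b^{H_n}.$$
The vector $\beta\in\mathbb R^{K_n}$ collects all weights and biases, and we call all of them weights. We set $\mathbf v^{H_n}=0$ and write $\|\cdot\|$ for the maximum absolute row sum of a matrix. The error of a network is
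$$d_n^2(\beta)=\frac1n\sum_{t=1}^n(\mu_t(\beta)-\mu^*_t)^2.$$

As in [1, 2], the weights are a priori independent, with
$$\beta_j\sim\lambda_nN(0,\sigma_{1,n}^2)+(1-\lambda_n)N(0,\sigma_{0,n}^2).\tag{2}$$
We call the first component the slab and the second the spike, and put $\Lambda_n=\log(1/\lambda_n)$. The *rounded prior* with mesh $a_n$ draws from (2) and rounds each coordinate to the nearest multiple of $a_n$. For either prior $\pi$, the posterior is
$$\pi(d\beta\mid D_n)\propto\exp\Big\{-\frac12\sum_t(y_t-\mu_t(\beta))^2\Big\}\pi(d\beta).$$

**Assumption 3.3.** Every $\psi^h$ is 1-Lipschitz and satisfies $|\psi^h(0)|\le1$.

**Assumption 3.4.** There are a nonrandom network $\beta^*$ and numbers $1\le r_n\le n$, $1\le E_n\le n^{C_1}$, $\varpi_n\ge0$ and $0<\rho_n\le1$ with the following properties.

- $\beta^*$ has at most $r_n$ nonzero weights, and $\|\beta^*\|_\infty\le E_n$.
- $d_n(\beta^*)\le\varpi_n$ with high probability.
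- On $\Omega_n$, we have $\max_t|\mu_t(\beta)-\mu_t(\beta^*)|\le n^{-1/2}$ whenever $\|\beta-\beta^*\|_1\le\rho_n$.

The last condition only names the precision $\rho_n$ to which $\beta^*$ must be known. Call $\beta^*$ *stable* if there are numbers $g_h\ge1$ such that
$$\prod_{h=1}^{H_n}g_h\le n^{O(1)},\qquad \max_h\Big(\frac{\|\mathbf w^{*h}\|}{g_h}+\|\mathbf v^{*h}\|\Big)\le1+O\Big(\frac{\log n}{T_n}\Big).$$

**Lemma 3.5.** *Under Assumption 3.3 and the first condition of Assumption 3.4, the last condition always holds with $\log(1/\rho_n)=O(T_n\log n)$. If $\beta^*$ is stable, it holds with $\log(1/\rho_n)=O(\log n)$.*

**Remark 3.6.** A network of bounded depth with all $\|\mathbf v^{*h}\|\le1$ is stable, so unit roots are allowed. A feedforward network of any depth is stable if $\prod_h\max(1,\|\mathbf w^{*h}\|)\le n^{O(1)}$. Stability concerns $\beta^*$ only, and the prior still charges chaotic networks.

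For $\varpi_n$ one may use a uniform approximation bound. By Markov's inequality, one may also use an $L_2$ bound multiplied by any sequence tending to infinity.

Define
$$\zeta_n^2=\varpi_n^2+\frac{r_n}{n}\Big[\Lambda_n+\log\frac1{\rho_n}+\frac{E_n^2}{\sigma_{1,n}^2}\Big],\qquad B_n=n^{3/2}\max(1,\sigma_{1,n}).$$
We say that the spike is *narrow* if
$$K_n\sigma_{0,n}\le(2B_n)^{-(T_n+3)}.\tag{3}$$
The theorem of [1] imposes a condition of this kind, with exponent $2M_nH_n$.

**Theorem 3.7.** *Suppose Assumptions 3.1, 3.3 and 3.4 hold, $\zeta_n\to0$, and*
$$K_n\lambda_n\le(nK_n)^{-\tau},\qquad\sigma_{1,n}\le n^{C_1},\qquad\sigma_{0,n}\le\rho_n/(8K_n).\tag{4}$$
*Then, with high probability,*
$$\pi\big(d_n^2(\beta)>C\epsilon_n^2\mid D_n\big)\le e^{-n\zeta_n^2}$$
*in each of the following cases.*

*(i) The prior is (2), and $\epsilon_n^2=\zeta_n$.*

*(ii) The prior is (2) with a narrow spike, and*
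$$\epsilon_n^2=\min\Big\{\zeta_n,\ \zeta_n^2\Big(1+\frac{(M_n+H_n)\log n}{\Lambda_n}\Big)\Big\}.$$

*(iii) The prior is rounded, with $\max(\lambda_n^{C_1},3\sqrt n\,\sigma_{0,n})\le a_n\le\rho_n/n$, and $\epsilon_n^2=\zeta_n^2$.*

**Remark 3.8.** In [1], $M_n$ is fixed and $E_n^2/\sigma_{1,n}^2\le H_n\log n+\log\bar L$. The upper bound on $\lambda_n$ there, together with the lower bound on the prior density used in the proof, gives $\Lambda_n\asymp H_n\log n+\log\bar L$. With these choices, part (ii) and Lemma 3.5 give the rate (1) for $d_n^2$, without stationarity or mixing.

If $\beta^*$ is stable and $K_n\le n^{O(1)}$, we may take $\Lambda_n\asymp\log n$ and $\sigma_{1,n}=E_n$. Then
$$\zeta_n^2\asymp\varpi_n^2+r_n\log n/n.$$
In parts (i) and (iii), all hyperparameters can then be fixed powers of $n$, and neither $M_n$ nor $H_n$ enters the rate.

We next pass to the distance used in [1]. Suppose $(y_t,u_t)$ is strictly stationary, and that $x_t$ and $\mu_t^*$ are time-invariant functions of $(y_{t-1},\dots,y_{t-R_n},u_t)$. The integrated Hellinger distance $d$ is given by
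$$d^2(\beta)=2E^*\big[1-\exp\{-(\mu_t(\beta)-\mu_t^*)^2/8\}\big].$$
Let $\phi(j)$ and $\alpha(j)$ be the usual uniform and strong mixing coefficients between the past and the future of $(y_t,u_t)$.

**Corollary 3.9.** *In this setting, assume the conditions of any part of Theorem 3.7, and one of the following, uniformly in $n$:*

*(a) $\sum_j\sqrt{\phi(j)}$ is bounded, and $\kappa_n=M_n+R_n$;*

*(b) $\alpha(j)$ decays exponentially, and $\kappa_n=(M_n+R_n)\log^2n$.*

*Then $\pi(d^2(\beta)>C'\kappa_n\epsilon_n^2\mid D_n)\le2e^{-n\zeta_n^2}$ with high probability, where $C'$ also depends on the mixing bounds.*

**Remark 3.10.** A Gaussian autoregression of fixed order with a bounded regression function satisfies Doeblin's condition, and hence (a). For a fixed window, all three rates then hold in Hellinger distance unchanged. Under $\alpha$-mixing alone we lose a factor $\log^2n$ that is absent from the statement in [1].

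### 3.2 Sharpness of the Rate

The next theorem shows that the gap between parts (ii) and (iii) is a property of the posterior itself.

**Theorem 3.11.** *Consider an RNN with one hidden layer of width at least $r_n$, activation $\psi(x)=\min\{1,\max(0,x)\}$, and any window length $1\le M_n\le n$. Let $x_t=(y_{t-1},u_t)$, where $u_t$ consists of at least $r_n$ fair bits. All bits are independent of each other and of the series $(y_t)$. Let the prior be (2) with a narrow spike, and suppose*
$$K_n\lambda_n\le(nK_n)^{-\tau},\qquad n^2\le\sigma_{1,n}\le n^{C_1},\qquad r_n\to\infty,\qquad r_n\Lambda_n=o(n).$$
*There is a function $f_n:\mathbb R\to[0,1]$, computed exactly by a network with at most $r_n$ nonzero weights, all bounded by $r_n$ and none recurrent, with the following property. For the stationary autoregression $y_t=f_n(y_{t-1})+\eta_t$,*
$$\pi\Big(\min\{d_n^2(\beta),d^2(\beta)\}\ge c\min\Big\{\sqrt{\frac{r_n\Lambda_n}{n}},\ \frac{r_n(\Lambda_n+M_n\log r_n)}{n}\Big\}\ \Big|\ D_n\Big)\to1$$
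*in $P^*$-probability.*

**Corollary 3.12.** *In Theorem 3.11, suppose also that $\log r_n\asymp\log n$. Then the posterior probability that $d_n^2(\beta)$ lies between two positive constant multiples of*
$$\min\Big\{\sqrt{\frac{r_n\Lambda_n}{n}},\ \frac{r_n(\Lambda_n+M_n\log n)}{n}\Big\}$$
*tends to one in probability. If the same prior is rounded with mesh $n^{-7}$, the posterior concentrates on $\{d_n^2\le Cr_n\Lambda_n/n\}$.*

The best admissible choice for the unrounded prior is thus $\Lambda_n\asymp\log n$. Its error grows linearly in $M_n$ until $M_n\asymp\sqrt{n/(r_n\log n)}$, and keeps the same order afterwards.

## 4 Examples

In these examples $K_n\le n^{O(1)}$ and $\Lambda_n\asymp\log n$, and $\psi$ is the activation of Theorem 3.11.

**Slowly fading memory.** Fix $0<s<1$, put $\theta=1-n^{-s}$, and let
$$\mu_t^*=(1-\theta)\sum_{j\ge0}\theta^j\psi(y_{t-1-j}).$$
With $x_t=y_{t-1}$, consider the network $z^1_m=\psi(z^0_m)$, $z_m^2=\psi((1-\theta)z^1_m+\theta z^2_{m-1})$, with output $z^2_{M_n}$. It is stable and has four nonzero weights. For $M_n=\lceil n^s\log n\rceil$ its error is at most $1/n$. The prior of [1] charges at least order $n^s\log^2n$ per connection here. Theorem 3.7(iii) gives the rate $\log n/n$ for every $s$.

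**Deep networks.** Take a fixed window, a series as in Remark 3.10, and a stable $\beta^*$. The rounded prior gives the squared Hellinger rate $\varpi_n^2+r_n\log n/n$. This improves the estimation term of (1) by a factor $H_n$.

**An unnecessarily long window.** In Corollary 3.12, take $r_n\asymp\sqrt n$ and $M_n\ge n^{1/4}$. The exact rate under (2) is $n^{-1/4}\sqrt{\log n}$. After rounding, it is at most $n^{-1/2}\log n$.

## 5 Discussion

We have extended posterior consistency for sparse RNNs to long windows and nonstationary data, and identified the exact cost of the window under the mixture Gaussian prior. The cost comes from the unlimited precision of the weights. With a suitably rounded prior, the rate depends only on the precision that the true network needs.

Some questions remain open. The lower bound uses one hidden layer, a piecewise linear activation, a narrow spike and irrelevant exogenous inputs. It does not establish sharpness of the depth term in Theorem 3.7(ii). We also do not know whether the factor $\kappa_n$ in the Hellinger bound can be reduced. Finally, our results concern the exact posterior, and do not address algorithms that approximate it.

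# Appendix

We drop the subscript $n$ where convenient and take $n$ sufficiently large. The first condition in (4) implies
$$\Lambda\ge\log K+\tau\log n,\qquad\log\frac1{K\lambda}\ge\frac{\tau}{1+\tau}\Lambda.\tag{5}$$
In both theorems $r\Lambda=o(n)$, so $r=o(n)$ and $\log K=o(n)$.

## A Mathematical Facts of Sparse RNNs

**Lemma A.1.** *Let Assumption 3.3 hold, let $B,\chi,g_1,\dots,g_H\ge1$, and put $G=\prod_hg_h$. Suppose all inputs are bounded by $B$. Suppose also that both $\beta$ and $\beta'$ satisfy $\|\mathbf b^h\|_\infty\le B$ and $\|\mathbf w^h\|/g_h+\|\mathbf v^h\|\le\chi$ for every $h$. Then*
$$|\mu_t(\beta)-\mu_t(\beta')|\le BGT^2\chi^T\|\beta-\beta'\|_1.$$

*Proof.* Treat the output as layer $H$ with the identity activation, and put $G_h=g_1\cdots g_h$. For $h,m\ge1$, give $z^h_m$ the level $h+m\le T$. It depends only on inputs, zero initial states, and states of the preceding level.

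Let $A_j$ be the maximum of $B$ and of all $\|z_m^h\|_\infty/G_h$ with level at most $j$, over both networks. Then $A_1=B$ and $A_j\le\chi A_{j-1}+2B$. Hence $A_j\le2Bj\chi^{j-1}$.

Let $A_j'$ be the maximum of $\|z_m^h(\beta)-z_m^h(\beta')\|_\infty/G_h$ over the same levels, with $A'_1=0$. The Lipschitz property gives
$$A_j'\le\chi A_{j-1}'+A_{j-1}\|\beta-\beta'\|_1.$$
Therefore
$$A'_T\le2B\chi^T\sum_{j=2}^T(j-1)\,\|\beta-\beta'\|_1\le BT^2\chi^T\|\beta-\beta'\|_1.\qquad∎$$

*Proof of Lemma 3.5.* Take $B=n^{C_1+1}+1$ and $\rho=(\sqrt n\,BGT^2\chi^T)^{-1}\le1/T$. In general, Lemma A.1 applies with $g_h=1$ and $\chi=B$. If $\beta^*$ is stable, use the $g_h$ from the definition. A perturbation of $\ell_1$ norm at most $1/T$ then allows $\chi=1+O(\log n/T)$, so that $G\chi^T\le n^{O(1)}$. ∎

Represent a draw from (2) as $\beta_j=\sigma_{\gamma_j}\xi_j$, with independent $\gamma_j\sim\mathrm{Bernoulli}(\lambda)$ and $\xi_j\sim N(0,1)$. We regard the prior and the posterior as laws of $(\gamma,\xi)$. Define
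$$\mathcal S_k=\Big\{\sum_j\gamma_j<k,\ \max_j|\xi_j|\le\sqrt n\Big\}.$$
A union bound gives
$$\pi(\mathcal S_k^c)\le(K\lambda)^k+2Ke^{-n/2}.\tag{6}$$

**Lemma A.2.** *Suppose the spike is narrow, $k\le n/2$ and $\beta\in\mathcal S_k$. Form $\bar\beta$ by setting the spike coordinates to zero and moving each slab coordinate toward zero by at most $a_0=(2B_n)^{-(T+3)}$. On $\Omega_n$, we have $\max_t|\mu_t(\beta)-\mu_t(\bar\beta)|\le1/n$.*

*Proof.* Both vectors have $\ell_1$ norm at most $k\sqrt n\sigma_1+1\le B_n$. Moreover,
$$\|\beta-\bar\beta\|_1\le\sqrt nK\sigma_0+ka_0\le na_0.$$
Lemma A.1 with $g_h=1$ and $B=\chi=B_n$ bounds the difference by $nT^22^{-T-3}B_n^{-2}\le1/n$. ∎

## B Proofs on Posterior Consistency

Put
$$\Delta_t(\beta)=\mu_t(\beta)-\mu_t^*,\qquad S(\beta)=\sum_t\Delta_t^2=nd_n^2(\beta),\qquad\ell(\beta)=\sum_t\eta_t\Delta_t-\frac S2.$$
The posterior is proportional to $e^\ell\,d\pi$. For a predictable sequence $(A_t)$ and $v\ge0$, successive Gaussian integration gives
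$$E^*\exp\sum_t\Big(A_t\eta_t-\frac v2\eta_t^2-\frac{A_t^2}{2(1+v)}\Big)=(1+v)^{-n/2}.\tag{7}$$
Taking $v=0$ and applying Markov's inequality yields
$$P^*\Big(\sum_tA_t\eta_t>\frac12\sum_tA_t^2+x\Big)\le e^{-x}.\tag{8}$$
Also $E^*e^\ell=E^*e^{2\ell-S}=1$. By the Cauchy–Schwarz inequality, for every fixed $\beta$ and every event $\Omega$,
$$E^*\big[e^\ell\,1_{\Omega\cap\{S\le x\}}\big]\le e^{x/2}P^*(\Omega\cap\{S\le x\})^{1/2}.\tag{9}$$
We will also use that $\sum_t|\eta_t|\le n$ with high probability, and that $n\zeta^2\to\infty$ by (5).

**Lemma B.1.** *In every case of Theorem 3.7, there is a constant $C_0$ such that $\int e^\ell d\pi\ge e^{-C_0n\zeta^2}$ with high probability.*

*Proof.* Let $\mathcal U=\{\|\beta-\beta^*\|_1\le\rho\}$. Consider the draws from (2) for which:

- the slab coordinates are exactly the support of $\beta^*$;
- each of them is within $\rho/(4r)$ of its target;
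- the spike coordinates have $\ell_1$ norm at most $\rho/4$.

Such draws lie in $\mathcal U$. They remain there after rounding, because $ra_n/2\le\rho/4$ and rounding at most doubles an absolute value.

Given the first requirement, the third has probability at least $1/2$, by (4) and Markov's inequality. Also $(1-\lambda)^K\ge1/2$. Using (5),
$$\pi(\mathcal U)\ge\frac14\Big(\frac{\lambda\rho\,e^{-2E_n^2/\sigma_1^2}}{2r\sqrt{2\pi}\,n^{C_1}}\Big)^r\ge e^{-Cn\zeta^2}.$$

With high probability, $S\le2n\varpi^2+2$ throughout $\mathcal U$. Let $\pi_{\mathcal U}$ be the prior conditioned on $\mathcal U$, and apply (8) with $A_t=-\int\Delta_t\,d\pi_{\mathcal U}$. Since $\sum_tA_t^2\le\int S\,d\pi_{\mathcal U}$, with high probability
$$\int\ell\,d\pi_{\mathcal U}\ge-\int S\,d\pi_{\mathcal U}-n\zeta^2\ge-4n\zeta^2.$$
Jensen's inequality completes the proof. ∎

### B.1 Proof of Theorem 3.7

**Part (i).** Apply (7) with $A_t=\Delta_t(\beta)$ and $v=\zeta\le1$, and integrate over the prior:
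$$E^*\Big[e^{-\zeta\sum_t\eta_t^2/2}\int\exp\Big\{\ell+\frac{\zeta S}{2(1+\zeta)}\Big\}d\pi\Big]=(1+\zeta)^{-n/2}\le e^{-n\zeta/2+n\zeta^2/4}.$$
By Chebyshev's inequality, $\sum_t\eta_t^2\le n+n\zeta$ with high probability. Markov's inequality then gives, with high probability,
$$\int e^{\ell+\zeta S/4}d\pi\le e^{2n\zeta^2}.$$
By Lemma B.1,
$$\pi(S>Cn\zeta\mid D_n)\le\exp\{(C_0+2-C/4)n\zeta^2\}.$$
Taking $C=4(C_0+3)$ proves (i), and also the first bound in (ii).

**Parts (ii) and (iii).** Let $k=\lceil(C_0+3)n\zeta^2/\log(1/(K\lambda))\rceil$. By (5) and (6),
$$k\le n/2,\qquad k-1\le Cn\zeta^2/\Lambda,\qquad\pi(\mathcal S_k^c)\le2e^{-(C_0+3)n\zeta^2}.$$
Since $E^*e^\ell=1$, Markov's inequality and Lemma B.1 give $\pi(\mathcal S_k^c\mid D_n)\le e^{-2n\zeta^2}$ with high probability.

Assign to each $\beta\in\mathcal S_k$ a representative $\bar\beta$ as follows.

- In case (ii), delete the spike coordinates and round the others toward zero to multiples of $a=a_0$.
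- In case (iii), take $\bar\beta=\beta$ and $a=a_n$. The spike coordinates are already zero, because $\sqrt n\sigma_0\le a_n/3$.

In both cases, the outputs of $\beta$ and $\bar\beta$ differ by at most $1/n$ on $\Omega_n$. The representatives lie in a nonrandom set $\mathcal N$ with $|\mathcal N|\le\{K(2B_n/a+1)\}^{k-1}$. Hence
$$x:=\log|\mathcal N|+n\zeta^2\le\begin{cases}Cn\zeta^2(1+T\log n/\Lambda)&\text{in case (ii)},\\ Cn\zeta^2&\text{in case (iii)}.\end{cases}$$

Apply (8) with $A_t=\Delta_t(\bar\beta)/4$ and take a union bound. With high probability,
$$\sum_t\eta_t\Delta_t(\bar\beta)\le S(\bar\beta)/8+4x\qquad\text{for all }\bar\beta\in\mathcal N.$$
Using $S(\bar\beta)\le2S(\beta)+2/n$ and $\sum_t|\eta_t|\le n$, we obtain $\ell\le-S/4+4x+2$ on $\mathcal S_k$. Therefore
$$\pi(\mathcal S_k\cap\{S>Cx\}\mid D_n)\le\exp\{C_0n\zeta^2+4x+2-Cx/4\}\le e^{-2n\zeta^2}$$
for large $C$. Adding the mass of $\mathcal S_k^c$ completes the proof. ∎

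### B.2 Proof of Corollary 3.9

We use two published inequalities. Let $X_1,\dots,X_m$, with $m\ge2$, be terms of a stationary $[0,1]$-valued sequence with mean $\bar X$.

First, by [24, Theorem 2] in the form stated in [11], every $s>0$ satisfies
$$\log Ee^{-s\sum_i(X_i-\bar X)}\le\frac{s^2}2\Big(1+\sum_{j\ge1}\sqrt{2\phi(j)}\Big)^2m\,EX_1^2.$$

Second, suppose $\alpha(j)\le e^{-c_0j}$. Any exponential bound can be put in this form, since $\alpha(j)\le1/4$. By [25, Theorem 2], for $0<s\le c/\log^2m$,
$$\log Ee^{-s\sum_i(X_i-\bar X)}\le Cs^2(mV+1),\qquad V=\operatorname{Var}X_1+2\sum_{j\ge1}|\operatorname{Cov}(X_1,X_{1+j})|,$$
where $c$ and $C$ depend only on $c_0$. The covariances are at most $\min\{\bar X,4\alpha(j)\}$ in absolute value. So $V\le C\bar X\log n$ when $\bar X\ge1/n$.

Fix $\beta$ with $d^2(\beta)>C'\kappa_n\epsilon_n^2$. Put $X_t=1-e^{-\Delta_t^2/8}$, so that $\bar X=d^2(\beta)/2\le1$. Split the times into residue classes modulo $W=M+R_n$. The variable $X_t$ depends only on the observations at times $t-W+1,\dots,t$. Hence the mixing coefficients along each class are at most $\phi(j)$ and $\alpha(j)$.

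Since $n\bar X/W\ge C'n\epsilon_n^2/2\to\infty$, each class has $m\ge2$ terms and $m\bar X\ge1$. With $s=cW/\kappa_n$ and $c$ small, the relevant inequality gives $E^*e^{-s\sum X_t}\le e^{-sm\bar X/2}$ on each class. Hölder's inequality over the $W$ classes, followed by Markov's inequality, yields
$$P^*\Big(\sum_tX_t\le n\bar X/4\Big)\le e^{-cn\bar X/(4\kappa_n)}\le e^{-cC'n\epsilon_n^2/8}.$$

Now let $C$ be the constant of Theorem 3.7, and take $C'\ge C$. Since $\sum_tX_t\le S/8$, the same bound holds for $P^*(S\le Cn\epsilon_n^2)$. By (9) and Fubini's theorem,
$$E^*\int e^\ell\,1\{d^2>C'\kappa_n\epsilon_n^2,\ d_n^2\le C\epsilon_n^2\}\,d\pi\le e^{(C/2-cC'/16)n\epsilon_n^2}.$$
Recall that $\epsilon_n\ge\zeta$. For large $C'$, Markov's inequality and Lemma B.1 bound the posterior mass of this set by $e^{-n\zeta^2}$ with high probability. Theorem 3.7 covers the set $\{d_n^2>C\epsilon_n^2\}$. ∎

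## C Proofs on Sharpness

### C.1 Proof of Theorem 3.11

Let $q\ge2$ be a fixed power of two, chosen below. Let $k$ be the largest power of two with $6qk\le r$. Put $b=\lfloor\sqrt k\rfloor$ and $N=M-9$, and define
$$\nu^2=\begin{cases}k\Lambda/n&\text{if }\tau M\log r\le18\Lambda\quad\text{(short window)},\\[2pt]\min\{\sqrt{k\Lambda/n},\ kN\log b/(8n)\}&\text{otherwise}\quad\text{(long window)}.\end{cases}$$
Set $\delta=\nu/q$. For a long window, (5) gives $M>18$, so $N\ge\max(9,M/2)$. In both cases $\nu\to0$, $n\delta\to\infty$, and
$$\delta^2\ge c_q\min\Big\{\sqrt{\frac{r\Lambda}n},\ \frac{r(\Lambda+M\log r)}n\Big\},\tag{10}$$
where $c_q>0$ depends only on $q$ and $\tau$.

The function $\operatorname{hat}(s)=\psi(2s)-\psi(2s-1)$ is a tent of height one on $[0,1]$. Define
$$f(y)=f_n(y)=\delta\sum_{i=0}^{qk-1}\operatorname{hat}(qky-i).$$
It has $qk$ teeth on $[0,1]$. It uses $2qk$ units and at most $6qk\le r$ weights, each bounded by $r$. Since $f$ is bounded, the autoregression has a stationary version, and Assumption 3.1 holds.

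The following lemma is proved in Section C.3.

**Lemma C.1.** *There is a constant $C_2$, depending on $C_1$ and $\tau$ but not on $q$, such that for every fixed $q$, we have $\int e^\ell d\pi\ge e^{-C_2k\Lambda}$ with high probability.*

Choose an integer $C_3\ge(C_2+2)(1+\tau)/\tau$, and then choose $q\ge4C_3$.

**The posterior selects small networks.** By (5) and (6), $\pi(\mathcal S_{C_3k}^c)\le2e^{-(C_2+2)k\Lambda}$. Markov's inequality and Lemma C.1 give $\pi(\mathcal S_{C_3k}^c\mid D_n)\to0$ in probability.

**Small networks are inaccurate.** Fix $\beta\in\mathcal S_{C_3k}$, and obtain $\bar\beta$ by deleting its spike coordinates. Then $\mu_t(\bar\beta)=\varphi_t(y_{t-1})$, where the function $\varphi_t$ is determined by the exogenous bits and $(y_s)_{s\le t-2}$. It is piecewise linear with at most $2C_3k\le qk/2$ kinks. Hence it is affine on at least half of the teeth of $f$.

Rescale such a tooth to $[0,1]$. There, $(\varphi_t-f)/\delta$ is affine on each half, and the two slopes differ by 4. On one half the slope is at least 2 in absolute value, so $|\varphi_t-f|\ge\delta/4$ on at least a quarter of the tooth. This inequality therefore holds on a subset of $[0,1]$ of measure at least $1/8$.

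Given the bits and $(y_s)_{s\le t-2}$, the density of $y_{t-1}$ on $[0,1]$ is at least $(2\pi e)^{-1/2}>1/5$. So $|\Delta_t(\bar\beta)|\ge\delta/4$ has conditional probability at least $1/40$. By the Azuma–Hoeffding inequality, it occurs at more than $n/80$ times, except with probability $e^{-n/3200}$.

On $\Omega_n$, Lemma A.2 gives $|\Delta_t(\beta)|\ge\delta/5$ at those times. Consequently,
$$d^2(\beta)\ge2\big(1-e^{-\delta^2/200}\big)\big(1/40-P^*(\Omega_n^c)\big)\ge c\delta^2,$$
and
$$P^*\big(\Omega_n\cap\{S(\beta)\le n\delta^2/2000\}\big)\le e^{-n/3200}.$$
By (9),
$$E^*\Big[1_{\Omega_n}\int_{\mathcal S_{C_3k}}e^\ell\,1\{d_n^2\le\delta^2/2000\}\,d\pi\Big]\le e^{n\delta^2-n/6400}.$$
Here $\delta\to0$, and Lemma C.1 bounds the denominator of the posterior below by $e^{-o(n)}$. So the posterior mass of $\mathcal S_{C_3k}\cap\{d_n^2\le\delta^2/2000\}$ tends to zero in probability. Together with (10), this proves the theorem. ∎

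*Proof of Corollary 3.12.* For the network computing $f$, we have $\varpi_n=0$ and may take $E_n=n$. Lemma A.1 with $B=g_1=g_2=n$ and $\chi=1$ shows that $\rho_n=n^{-6}$ is admissible. Condition (3) implies $\sigma_0\le\rho_n/(8K)$ and $3\sqrt n\sigma_0\le n^{-7}$. After enlarging $C_1$, (5) gives $\lambda^{C_1}\le n^{-7}$. Thus Theorem 3.7 applies with $\zeta_n^2\asymp r\Lambda/n$. Its parts (ii) and (iii) give the upper bounds, and Theorem 3.11 gives the lower bound. ∎

### C.2 A Sparse RNN with Pseudorandom Output

In this section the window is long. Divide the teeth of $f$ into $q$ blocks, and magnify each block by $q$:
$$f^{(j)}(y)=\nu\sum_{i=0}^{k-1}\operatorname{hat}(qky-kj-i),\qquad j=0,\dots,q-1.$$
Then
$$\frac1q\sum_jf^{(j)}=f,\qquad|f^{(j)}-f|\le\nu.\tag{11}$$
We construct networks with at most $16k$ connections that choose one block pseudorandomly at each time.

Use disjoint groups of bits of $u_s$ to encode in binary an address $I_s$, uniform on $\{1,\dots,k\}$, and variables $U_{0,s},\dots,U_{b,s}$, uniform on $\{0,\dots,q-1\}$. This takes $O(\sqrt k)\le r$ bits. These variables are independent, and each is an affine function of $u_s$.

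For a string $\omega=(\omega_5,\dots,\omega_{M-5})\in\{1,\dots,b\}^N$, define
$$J_t(\omega)=\Big(\sum_{m=1}^{M-2}U_{0,\,t-M+m}+\sum_{m=5}^{M-5}U_{\omega_m,\,t-M+m+2}\Big)\bmod q.\tag{12}$$
Write $i(t)=I_{t-M+1}$ for the address at the start of the window.

**Lemma C.2.** *There are disjoint sets $\mathcal A_{\boldsymbol\omega}$, indexed by the $k$-tuples $\boldsymbol\omega=(\omega^1,\dots,\omega^k)$ of strings, such that*
$$\pi(\mathcal A_{\boldsymbol\omega})\ge b^{-kN}e^{-Ck\Lambda},$$
*with $C$ independent of $q$. On $\Omega_n$, every $\beta\in\mathcal A_{\boldsymbol\omega}$ satisfies*
$$\max_t\big|\mu_t(\beta)-f^{(J_t(\omega^{i(t)}))}(y_{t-1})\big|\le2/n.$$

*Proof.* **The network.** Put $\iota=n^{-2}$ and $\theta=b/(1-2b\iota)$. In the table, $y$, $I$ and $U_j$ are read from the current input. A superscript minus denotes the value at the previous step.

| Role | Units | Range |
|---|---|---|
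| Clock | $\mathsf o=\psi(2)$ | |
| Address | $\mathsf a=\psi(I/k-3\mathsf o^-)$ | |
| Decoder | $\mathsf c_i=\psi(4(k\mathsf a^--i)+2)$ | $1\le i\le k$ |
| Seeds | $\mathsf e_i=\psi(\vartheta_i-2+2\mathsf c_i^--2\mathsf c_{i+1}^-)$ | $1\le i\le k$ |
| Selected seed | $\mathsf e=\psi(\sum_i\mathsf e_i^-)$ | |
| Generator | $\mathsf g_j=\psi(\theta(\mathsf s^--(j-1)/b-\iota))$ | $1\le j\le b$ |
| Digit | $\mathsf d_j=\psi(16\mathsf g_j^-/\iota-2)$ | $1\le j\le b$ |
| Gate | $\mathsf h_j=\psi(U_j/q-2+2\mathsf d_j^--2\mathsf d_{j+1}^-)$ | $1\le j\le b$ |
| Adder | $\mathsf t_l=\psi(4(\mathsf p^-+U_0+q\sum_j\mathsf h_j^--l)+2)$ | $1\le l\le3q$ |
| Register | $\mathsf r=\psi(\mathsf p^-/q)$ | |
| Teeth | $\mathsf f_i=\psi(2qk(y-\mathsf r^-)-i)$ | $0\le i<2k$ |

The output is $\nu\sum_i(-1)^i\mathsf f_i$, and $\mathsf c_{k+1}=\mathsf d_{b+1}=0$. The symbols $\mathsf s$ and $\mathsf p$ abbreviate linear combinations of units:
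$$\mathsf s=\mathsf e+\sum_j(-1)^{j-1}\mathsf g_j,\qquad\mathsf p=\sum_l\big[(l\bmod q)-((l-1)\bmod q)\big]\mathsf t_l.$$

The network uses $4k+O(\sqrt k)\le r$ units. Let $\Gamma$ be the set of weights appearing in it. The decoder, seeds, selected seed, generator and teeth (with their output weights) use at most $2k$, $3k$, $k$, $b(b+2)$ and $8k$ weights. The other units use $O(\sqrt k)$. Hence $|\Gamma|\le16k$, and all nominal values are at most $16n^2$ in absolute value.

Let the seeds $\vartheta_i$, which enter through the biases $\vartheta_i-2$, range over $[0,1]$. Fix every other weight in $\Gamma$ at an arbitrary value within $n^{-4}$ of its nominal value. For now, set all weights outside $\Gamma$ to zero. We follow the perturbed network through the steps $m=1,\dots,M$ of a window with address $i$.

**Loading the seed.** The clock equals one from step 1 on. So $\mathsf a$ is within $(\log_2k+2)n^{-4}$ of $i/k$ at step 1, and is zero afterwards. The nominal arguments of the decoder are at least $2$ or at most $-2$, and their errors are less than one. Thus $\mathsf c_{i'}=1\{i'\le i\}$ exactly at step 2, and $\mathsf c_{i'}=0$ at all other steps.

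It follows that $\mathsf e$ vanishes except at step 4. At that step it is a $(1+n^{-4})$-Lipschitz function of $\vartheta_i$ alone, and lies within $3n^{-4}$ of $\vartheta_i$.

**The generator.** The nominal arguments of consecutive generator units differ by $\theta/b\ge1+2b\iota$. Perturbing the weights changes each argument by at most $(b+2)n^{-4}<b\iota/2$. Hence $\mathsf g_{j+1}>0$ forces $\mathsf g_j=1$. The vector $(\mathsf g_j)$ therefore always has the form $(1,\dots,1,*,0,\dots,0)$, and at step $m$ it is determined by its sum $v_m\in[0,b]$.

The same error bound shows that this sum is $0$ if $\mathsf s^-\le\iota/2$, and is $b$ if $\mathsf s^-\ge1-\iota/2$. Thus $v_1=\dots=v_4=0$, and
$$v_5=F_i(\vartheta_i),\qquad v_{m+1}=F(v_m)\quad(m\ge5),$$
for continuous piecewise linear maps $F_i$ and $F$ that do not depend on the inputs. On each linear piece only one incoming unit varies, and at most one generator unit is unsaturated. So both maps have Lipschitz constant at most
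$$(\theta+n^{-4})(1+n^{-4})\le b(1+1/n).$$

As $v$ crosses $[j-1,j]$, the alternating sum of the generator units crosses $[0,1]$ with slope $\pm1$. By continuity, $F$ maps each interval $\mathcal I_j=[j-1+\iota/2,\ j-\iota/2]$ onto $[0,b]$. Likewise, $F_i$ maps $[0,1]$ onto $[0,b]$. Given a string $\omega$, taking preimages backwards produces a seed with $v_m\in\mathcal I_{\omega_m}$ for all $5\le m\le M-5$.

Each of these $v_m$ is Lipschitz in the seed, with constant at most $b^N(1+1/n)^n\le3b^N$. Therefore the seeds satisfying
$$v_m\in[\omega_m-1+\iota/4,\ \omega_m-\iota/4],\qquad5\le m\le M-5,\tag{13}$$
form a set of Lebesgue measure at least $\iota b^{-N}/12\ge n^{-4}b^{-N}$. These sets are disjoint for distinct strings.

**The output.** Suppose (13) holds. Generator values after step $M-5$ do not reach the output. At step $m+1$, for $5\le m\le M-5$, the digit units equal $1\{j\le\omega_m\}$ exactly. They vanish before step 6.

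At step $m+2$, the gate $\mathsf h_{\omega_m}$ equals $U_{\omega_m}/q$ up to $(\log_2q+3)n^{-4}$, and the other gates are zero. All gates vanish before step 7.

By induction over the steps up to $M-2$, the nominal arguments of the adder are at least $2$ or at most $-2$, with errors less than one. So the adder units equal exactly zero or one, and the telescoping sum $\mathsf p$ is the running total modulo $q$. At step $M-2$ it equals $J_t(\omega)$.

At step $M-1$, the register is within $3qn^{-4}$ of $J_t(\omega)/q$. If $|y_{t-1}|\le n$, each tooth unit at step $M$ then has error at most $(6q^2k+n+2)n^{-4}\le2n^{-3}$. The output is therefore within $1/n$ of $f^{(J_t(\omega))}(y_{t-1})$.

**Prior mass.** Let $\mathcal A_{\boldsymbol\omega}$ consist of the draws for which:

- the slab coordinates are exactly $\Gamma$;
- the non-seed weights in $\Gamma$ are within $n^{-4}$ of their nominal values;
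- each $\vartheta_i$ lies in $[0,1]$ and satisfies (13) for $\omega^i$;
- $|\xi_j|\le\sqrt n$ for all $j\notin\Gamma$.

These sets are disjoint and contained in $\mathcal S_{16k+1}$. By Lemma A.2, the spike coordinates change the output by at most a further $1/n$. The slab density is at least $cn^{-C_1}$ on $[-17n^2,17n^2]$. Integrating first over the seeds and then over the other weights gives
$$\pi(\mathcal A_{\boldsymbol\omega})\ge\tfrac12\big(c\lambda n^{-C_1-4}\big)^{16k}b^{-kN}.$$
The claim follows from (5). ∎

**Lemma C.3.** *The vectors $J(\omega)=(J_t(\omega))_{t\le n}$ are uniform on $\mathbb Z_q^n$ and pairwise independent. Jointly, they are independent of $(y_t)$ and of the addresses.*

*Proof.* Let $m$ be the last position at which $\omega$ and $\omega'$ differ. By (12), $J_t(\omega)-J_t(\omega')$ equals
$$U_{\omega_m,\,t-M+m+2}-U_{\omega'_m,\,t-M+m+2}$$
plus terms from earlier times. So the difference vector is uniform, and it involves only the $U_{j,s}$ with $j\ge1$.

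Given those variables, $J(\omega)$ is uniform, because $J_t(\omega)$ contains the new term $U_{0,t-2}$. Hence the pair $(J(\omega),J(\omega'))$ is uniform. The last assertion holds because only the variables $U_{j,s}$ enter (12). ∎

### C.3 Proof of Lemma C.1

We work on $\Omega_n\cap\{\sum_t|\eta_t|\le n\}$. On this event, if all $|\Delta_t|\le1$, changing each $\Delta_t$ by at most $2/n$ changes $\ell$ by at most 5.

**Short window.** The zero network has $S(0)\le n\nu^2=k\Lambda$. By (8), $\ell(0)\ge-2k\Lambda$ with high probability. By (6), $\pi(\mathcal S_1)\ge1/2$, and by Lemma A.2, all outputs on $\mathcal S_1$ are within $1/n$ of zero. Hence $\int e^\ell d\pi\ge e^{-3k\Lambda}$.

**Long window.** Put
$$\Delta_{t,j}=f^{(j)}(y_{t-1})-f(y_{t-1}),\qquad Q_t(j)=e^{\eta_t\Delta_{t,j}-\Delta_{t,j}^2/2},\qquad\bar Q_t=\frac1q\sum_jQ_t(j).$$
Summing over the disjoint sets of Lemma C.2 gives
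$$\int e^\ell d\pi\ge e^{-5-Ck\Lambda}\prod_{i=1}^kZ_i,\qquad Z_i=b^{-N}\sum_\omega\prod_{t:\,i(t)=i}Q_t(J_t(\omega)).\tag{14}$$

We first compare $Z_i$ with $\bar Z_i=\prod_{t:\,i(t)=i}\bar Q_t$. The number $n_i$ of factors has the $\mathrm{Binomial}(n,1/k)$ law. By (11) and Jensen's inequality, $\bar Q_t\ge e^{-\nu^2/2}$, so $\bar Z_i^{-2}\le e^{n_i\nu^2}$.

Given the series and the addresses, Lemma C.3 shows that $Z_i$ has mean $\bar Z_i$ and variance at most
$$b^{-N}\prod_{t:\,i(t)=i}\frac1q\sum_jQ_t(j)^2.$$
Given the addresses and the past of the series, each factor in this product has mean at most $e^{\nu^2}$. Chebyshev's inequality and the definition of $\nu$ therefore give
$$P^*(Z_i<\bar Z_i/2)\le4b^{-N}E^*e^{2n_i\nu^2}\le4b^{-N}e^{4n\nu^2/k}\le4b^{-N/2}.$$
Since $N\ge9$, we have $kb^{-N/2}\to0$. So, with high probability,
$$\prod_iZ_i\ge2^{-k}\prod_t\bar Q_t.\tag{15}$$

It remains to bound the last product. Write $E_t$ for expectation given $\mathcal F_{t-1}$, so that $E_t\bar Q_t=1$. By (11), $\sum_j\Delta_{t,j}=0$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
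$$E_t(\bar Q_t-1)^2=\frac1{q^2}\sum_{j,j'}e^{\Delta_{t,j}\Delta_{t,j'}}-1\le\nu^4.$$
The identity $1/Q=2-Q+(Q-1)^2/Q$ and the bound $\bar Q_t\ge1/2$ now give $E_t[1/\bar Q_t]\le1+2\nu^4$. By Markov's inequality and $n\nu^4\le k\Lambda$, with probability at least $1-e^{-k\Lambda}$,
$$\prod_t\bar Q_t\ge e^{-2n\nu^4-k\Lambda}\ge e^{-3k\Lambda}.$$
Combining this with (14) and (15) gives $\int e^\ell d\pi\ge e^{-(C+4)k\Lambda}$ with high probability, where $C$ does not depend on $q$. ∎
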